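\documentclass[final,preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\nulloneside}{\mathcal{H}_{\delta \leq \delta_0}}
\DeclareMathOperator{\ex}{\mathbf E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cross}{cr}

\begin{document}

\begin{frontmatter}
\title{Supermartingales for Multivariate One-Sided Tests: \\ Totally Positive Determinants are Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Gr\"unwald and Koolen showed that a likelihood ratio process is a supermartingale under a one-sided null if there is a real-valued sufficient statistic with monotone likelihood ratio, and they asked about multivariate statistics. We extend their theorem to parameters and statistics of any dimension $r$, for likelihoods that are $r\times r$ determinants of a totally positive kernel. Their result is the case $r=1$. The extension covers complex Gaussian MANOVA, canonical correlations and the comparison of two covariance matrices. For two real covariance matrices we find that the one-sided supermartingale property holds if and only if the boundary of the null is isotropic. We also settle the case of Hotelling's test, under both full linear and triangular invariance.
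\end{abstract}
\end{frontmatter}

\section{The Problem}
We first describe one-sided sequential testing with a vector parameter. The data are a process $U_1,U_2,\ldots$ with values in standard Borel spaces. We write $U^n=(U_1,\ldots,U_n)$, and all martingale statements refer to the filtration $(\sigma(U^n))_n$. The model $\{P_\delta:\delta\in\Delta\}$ is indexed by a set $\Delta\subseteq\reals^r$. Vectors are ordered coordinatewise, and monotonicity is never meant strictly. For each $n$ the laws of $U^n$ are assumed mutually absolutely continuous, with densities $f_\delta(u^n)$. Given a \emph{boundary} $\delta_0\in\Delta$ and a prior $W$ on $\Delta$, put
\[
p^n_\delta:=\frac{f_\delta(U^n)}{f_{\delta_0}(U^n)},\qquad p^0_\delta:=1,\qquad p^n_W:=\int p^n_\delta\,dW(\delta).
\]

\paragraph{One-Sided Tests}
The process $(p^n_W)_n$ is a martingale under $P_{\delta_0}$. Suppose that $W$ is concentrated on $\{\delta\geq\delta_0\}$. We want to know whether $(p^n_W)_n$ is a \emph{test supermartingale} for
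\[
\nulloneside:=\{P_\delta:\delta\in\Delta,\ \delta\leq\delta_0\},
\]
that is, a non-negative supermartingale starting at $1$ under every member of this set. If so, rejecting as soon as $p^n_W\geq1/\alpha$ has level $\alpha$ on all of $\nulloneside$, by Ville's inequality.

For $r=1$, \citet[Theorem 4]{GK25} proved that the answer is yes if at each sample size there is a real-valued sufficient statistic $T_n$ with the monotone likelihood ratio (MLR) property: $f_{\delta'}/f_\delta$ is an increasing function of $T_n$ whenever $\delta\le\delta'$. They left multivariate sufficient statistics open, naming Hotelling's test as an instance. Since then, \citet[Theorem 3]{KvM25} have observed that the likelihood ratio may be replaced by any non-negative $P_{\delta_0}$-martingale that increases with $T_n$, and \citet{KK26} have applied the theorem to equivalence tests with symmetric margins. In both, $T_n$ is real-valued. \citet{Lindon26} constructs exact sequential Hotelling and MANOVA tests, for nulls that fix the value of the coefficients of interest. We know of no earlier extension of the one-sided theorem to multivariate statistics.

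At a fixed sample size, multivariate one-sided problems are classically handled by positive dependence.

\begin{definition}[Association; \citealp{EPW67}]
A random vector $T$, or its law, is \emph{associated} if $\operatorname{Cov}(g(T),h(T))\geq0$ for all bounded measurable increasing functions $g,h$.
\end{definition}

Every real random variable is associated. Association is preserved by weak limits, by increasing maps and by decreasing maps \citep{EPW67}. Call $\pi$ \emph{log-supermodular} if $\pi(x)\pi(y)\leq\pi(x\wedge y)\pi(x\vee y)$ for all $x,y$. The FKG inequality says that a law is associated if it has a log-supermodular mass function on a finite sublattice of $\reals^k$ \citep{FKG71}, or a log-supermodular density on a product of intervals \citep{KR80}. \citet{PO80} used this to prove that invariant multivariate tests are unbiased. Here is a conditional form of their argument, proved in \ref{app:complete}.

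\begin{proposition}\label{prop:step}
Fix $n$ and $\delta$. Let $T$ be a function of $U^n$ whose conditional law given $U^{n-1}$ under $P_{\delta_0}$ is almost surely associated. Suppose that, for each value of $U^{n-1}$, the ratio $p^n_\delta$ is a decreasing function of $T$ and $M\geq0$ is an increasing function of $T$. Then
$\ex_\delta[M\mid U^{n-1}]\leq\ex_{\delta_0}[M\mid U^{n-1}]$.
\end{proposition}

For real $T$ the association hypothesis is automatic, and one recovers the results of Gr\"unwald and Koolen and of Koning and van Meer. For vector $T$ it has to be proved.

\begin{example}[Two covariance matrices]\label{ex:cov}
We observe centred Gaussian vectors $Y_1,Y_2,\ldots$ in $\reals^r$ (write $\beta=1$) or circular ones in $\complex^r$ (write $\beta=2$). The vector $Y_i$ is a fresh draw from population $a_i\in\{1,2\}$, which has unknown covariance $\Sigma_{a_i}\succ0$. The parameter of interest is the vector $\delta_1\leq\dots\leq\delta_r$ of eigenvalues of $\Sigma_2^{-1}\Sigma_1$. For an \emph{isotropic} boundary $\delta_0=(c,\ldots,c)$ the one-sided null reads $\Sigma_1\preceq c\Sigma_2$: no linear combination of the coordinates has variance ratio above $c$.

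To remove the nuisance parameters, let $G$ be the matrix with columns $Y_1,\ldots,Y_r$ and pass to $U_i:=G^{-1}Y_i$. This is a maximal invariant under invertible linear maps. The allocation $a_i$ may be any function of $U^{i-1}$. As $U^r$ is constant, the first informative step is $n=r+1$. For $n\geq r$ let
\[
S_n:=\sum_{i\leq n}U_iU_i^*,\qquad A_n:=\sum_{i\leq n,\ a_i=1}U_iU_i^*,\qquad n_1:=\#\{i\leq n:a_i=1\},
\]
and let $T_n\in[0,1]^r$ list the eigenvalues of $S_n^{-1}A_n$ in increasing order. Put $\theta_i:=1-1/\delta_i$, and write $D_x$ for the diagonal matrix with diagonal $x$. The likelihood is (see \ref{app:complete})
\begin{equation}\label{eq:covlik}
\begin{split}
f_\delta(U^n)&=c_n\det(S_n)^{-\beta n/2}\,F_n(\theta,T_n)\prod_{i=1}^r(1-\theta_i)^{\beta n_1/2},\\
F_n(\theta,t)&:=\int\det(I-D_\theta HD_tH^*)^{-\beta n/2}\,dH,
\end{split}
\end{equation}
where $dH$ is Haar probability measure on the orthogonal or unitary group. So the likelihood ratio depends on all $r$ roots.
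\end{example}

\paragraph{The Difficulty}
One might expect it to be enough that each $T_n$ is sufficient, has the MLR property in the coordinatewise order, and is associated. It is not. Let $C_\pm$ be the $2\times2$ correlation matrices with correlation $\pm\frac12$, and let $U_1\sim N(C_+\delta,C_+)$ and $U_2\sim N(C_-\delta,C_-)$ be independent. The statistics $T_1=U_1$ and $T_2=U_1+U_2$ have all three properties, and even have log-supermodular densities. Yet for $\delta_0=0$, $\delta^+=(1,0)$ and $\delta=(0,-1)$,
\[
\ex_\delta[p^2_{\delta^+}\mid U_1]=e^{1/2}\,p^1_{\delta^+}.
\]
What matters is the dependence among the coordinates of $T_n$ \emph{given the past}. For the same reason, fixed-sample stochastic ordering results, such as that of \citet{Matsuda26} for noncentral Wishart eigenvalues, do not answer our question. The conditional law of a vector of roots is typically much less accessible than its marginal law.

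We show below that for determinantal likelihoods this conditional law need not be computed. The martingale property under $P_{\delta_0}$ already forces it to be associated.

\section{The Solution}
Let $\Theta$ be a non-degenerate interval, and let
\[
\Delta=\{\delta\in\Theta^r:\delta_1\leq\dots\leq\delta_r\},\qquad
\cT=\{t\in[0,1]^r:t_1\leq\dots\leq t_r\}.
\]
Write $V(x)=\prod_{i<j}(x_j-x_i)$, and call $x$ \emph{untied} if $V(x)\neq0$. A kernel $k$ is \emph{totally positive of order $s$} if all determinants $\det[k(\theta_i,t_j)]$ of size at most $s$, with increasing $\theta_i$ and increasing $t_j$, are non-negative.

\begin{definition}[Determinantal MLR Property]\label{def:dmlr}
A statistic $T_n=t_n(U^n)$ with values in $\cT$ is \emph{sufficient with the determinantal MLR property} if
\[
f_\delta(u^n)=K_n(\delta,t_n(u^n))\,q_n(u^n)
\]
for some $q_n\geq 0$ and some continuous $K_n:\Delta\times\cT\to(0,\infty)$, and there is a kernel $k_n$ on $\Theta\times[0,1]$ such that
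\begin{enumerate}
\item[(D1)] $K_n(\delta,t)=\det[k_n(\delta_i,t_j)]_{i,j\leq r}\big/\big(V(\delta)V(t)\big)$ for untied $\delta$ and $t$;
\item[(D2)] $k_n$ is totally positive of order $r+1$;
\item[(D3)] if $r\geq2$, the functions $k_n(\theta,\cdot)$, $\theta\in\Theta$, lie in $C^{r-1}[0,1]$ and span a dense subspace of it.
\end{enumerate}
Both $K_n$ and $k_n$ may depend measurably on $u^{n-1}$; we suppress this in the notation.
\end{definition}

For $r=1$, (D1) just says $K_n=k_n$, (D2) is the MLR property, and (D3) is void. Continuity and the range of $T_n$ then play no role in the proofs. For $r\geq2$, (D3) is a completeness condition. Each condition concerns one sample size at a time. If they hold only from some $n_0$ onwards, we treat $U^{n_0}$ as the first outcome. Our main results are the following.

\begin{lemma}\label{lem:main}
Suppose that every $T_n$ is sufficient with the determinantal MLR property. Then for all $\delta_0\in\Delta$ and $n\geq1$, the conditional law of $T_n$ given $U^{n-1}$ under $P_{\delta_0}$ is almost surely associated.
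\end{lemma}

\begin{theorem}\label{thm:main}
Suppose that every $T_n$ is sufficient with the determinantal MLR property. Then for every $\delta_0\in\Delta$ and every prior $W$ on $\{\delta\in\Delta:\delta\geq\delta_0\}$, the likelihood ratio process $(p^n_W)_n$ is a test supermartingale for $\nulloneside$. More generally, so is every test supermartingale $(M_n)_n$ for $\{P_{\delta_0}\}$ such that $M_n$ is, for each value of $U^{n-1}$, an increasing function of $T_n$.
\end{theorem}

\ref{app:examples} applies this to complex MANOVA and canonical correlations, and also treats Hotelling's test. In Example~\ref{ex:cov}, the theorem handles complex data. Real data need a separate argument, and the answer is different.

\begin{theorem}[Two covariance matrices, continued]\label{thm:cov}
Consider Example~\ref{ex:cov} with $r\geq2$, and let $W$ be any prior on $\{\delta\geq\delta_0\}$.
\begin{enumerate}
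\item[(a)] For complex data, any $\delta_0$ and any allocation rule, $(p^n_W)_n$ is a test supermartingale for $\nulloneside$.
\item[(b)] For real data, $\delta_0=(c,\ldots,c)$ and any allocation rule, $(p^n_W)_n$ is a test supermartingale for the null $\Sigma_1\preceq c\Sigma_2$.
\item[(c)] For real data, any other $\delta_0$ and any deterministic allocation with $n_1/n\to\gamma\in(0,1)$, there are $\delta^-\leq\delta_0\leq\delta^+$ arbitrarily close to $\delta_0$ such that $(p^n_{\delta^+})_n$ is not a supermartingale under $P_{\delta^-}$.
\end{enumerate}
\end{theorem}

The proofs use two facts about minors. Let $\cL_m$ be the lattice of integer vectors $0\leq J_1<\dots<J_r\leq m$, identified with $r$-element sets. We say that $w:\cL_m\to\reals$ satisfies the three-term \emph{Pl\"ucker relations} if, for every $(r-2)$-set $R$ and all $a<b<c<d$ outside $R$,
\begin{equation}\label{eq:plucker}
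w(Rac)\,w(Rbd)=w(Rab)\,w(Rcd)+w(Rad)\,w(Rbc),
\end{equation}
where $Rac$ stands for $R\cup\{a,c\}$. The maximal minors of every $r\times(m+1)$ matrix satisfy these relations.

\begin{proposition}\label{prop:minors}
(i) A strictly positive function on $\cL_m$ satisfying \eqref{eq:plucker} is log-supermodular. (ii) In Definition~\ref{def:dmlr}, $K_n(\delta',t)/K_n(\delta,t)$ is increasing in $t\in\cT$ whenever $\delta\leq\delta'$.
\end{proposition}

Both facts are essentially known. See \citet{Skandera04} and \citet{KT21} for log-supermodularity of minors, and \citet{Richards04} for such inequalities for hypergeometric functions of Hermitian matrices. Short proofs are in \ref{app:complete}.

The new step is the proof of Lemma~\ref{lem:main}. The martingale property says that the conditional law of $T_n$ integrates one determinant to another. This transfers the relations \eqref{eq:plucker} to the conditional law, and after a discretisation they give the hypothesis of the FKG inequality.

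\begin{proof}[Proof of Lemma~\ref{lem:main}]
We may assume $r\geq2$. For $\varphi_1,\ldots,\varphi_r\in C^{r-1}[0,1]$ and $t\in\cT$, define
\[
D[\varphi_1,\ldots,\varphi_r](t):=\det\big[\varphi_i[t_1,\ldots,t_j]\big]_{i,j\leq r},
\]
where $\varphi[t_1,\ldots,t_j]$ is the divided difference. This function is continuous on $\cT$, is bounded in absolute value by $r!\prod_i\|\varphi_i\|_{C^{r-1}}$, and equals $\det[\varphi_i(t_j)]/V(t)$ at untied $t$. By (D1) and continuity in $t$,
\begin{equation}\label{eq:KD}
V(\delta)K_n(\delta,t)=D[k_n(\delta_1,\cdot),\ldots,k_n(\delta_r,\cdot)](t)\qquad\text{for all }\delta\in\Delta,\ t\in\cT.
\end{equation}

\emph{Step 1: the conditional law satisfies the Pl\"ucker relations.}
Let $\mu$ be the law of $T_n$ given $U^{n-1}=u^{n-1}$ under $P_{\delta_0}$, and let $x=t_{n-1}(u^{n-1})$. For $n=1$, read $K_0\equiv1$ below. Since $(p^n_\delta)_n$ is a $P_{\delta_0}$-martingale, for almost every $u^{n-1}$ we have
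\begin{equation}\label{eq:mart}
\int K_n(\delta,t)\,\nu(dt)=K_{n-1}(\delta,x),\quad\text{where}\quad
\nu(dt):=\frac{K_{n-1}(\delta_0,x)}{K_n(\delta_0,t)}\,\mu(dt),
\end{equation}
simultaneously for all $\delta$ in a countable dense subset of $\Delta$. Fix such a $u^{n-1}$. Because $\cT$ is compact and $K_n$ is continuous and positive, $\nu$ is a finite measure and \eqref{eq:mart} extends to all $\delta\in\Delta$. Define
\[
\omega(\varphi_1,\ldots,\varphi_r):=\int D[\varphi_1,\ldots,\varphi_r]\,d\nu .
\]
This is a continuous alternating multilinear form on $C^{r-1}[0,1]$. Let $v(\theta)\in\reals^r$ have $j$th entry $k_{n-1}(\theta,\cdot)[x_1,\ldots,x_j]$ if $n\geq2$, and $\theta^{j-1}$ if $n=1$. Multiplying \eqref{eq:mart} by $V(\delta)$ and using \eqref{eq:KD} gives
\begin{equation}\label{eq:decomp}
\omega\big(k_n(\delta_1,\cdot),\ldots,k_n(\delta_r,\cdot)\big)=\det\big(v(\delta_1),\ldots,v(\delta_r)\big).
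\end{equation}
Both sides are alternating, so this holds for all $\delta\in\Theta^r$.

Let $\varphi_0,\ldots,\varphi_m$ be finite linear combinations $\varphi_a=\sum_\theta c_{a\theta}k_n(\theta,\cdot)$. By \eqref{eq:decomp} and multilinearity, the numbers $\omega(\varphi_{J_1},\ldots,\varphi_{J_r})$, $J\in\cL_m$, are the maximal minors of the matrix with columns $\sum_\theta c_{a\theta}v(\theta)$. They therefore satisfy \eqref{eq:plucker}. By (D3) and continuity of $\omega$, they satisfy \eqref{eq:plucker} for \emph{arbitrary} $\varphi_0,\ldots,\varphi_m\in C^{r-1}[0,1]$.

\emph{Step 2: an associated discretisation.}
For $m\geq\max(r,3)$ put $y(\tau):=(1+(m-2)\tau)/m$, which lies in $(0,1)$ for $\tau\in[0,1]$. Consider the Bernstein polynomials in $y$ and the corresponding values of $\omega$:
\[
b_a(\tau):=\binom ma y(\tau)^a(1-y(\tau))^{m-a},\qquad w(J):=\omega(b_{J_1},\ldots,b_{J_r}).
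\]
We claim $w>0$. With $y_j=y(t_j)$ and $s_j=y_j/(1-y_j)$ we have
\[
\begin{split}
D[b_{J_1},\ldots,b_{J_r}](t)={}&\frac{\det[s_j^{J_i}]}{V(s)}\,\prod_{i}\binom m{J_i}(1-y_i)^m\\
&\times\prod_{i<j}\frac{1-2/m}{(1-y_i)(1-y_j)} .
\end{split}
\]
The first factor is a Schur polynomial in $s$, so it is non-zero and has non-negative coefficients. Hence the expression is positive on all of $\cT$, which proves the claim. By Step 1 and Proposition~\ref{prop:minors}(i), $w$ is log-supermodular.

The positive function $h(J):=V(J/m)K_n(\delta_0,J/m)$ also satisfies \eqref{eq:plucker}. For untied $\delta_0$ this is because, by (D1), it is proportional to the maximal minors of $[k_n(\delta_{0,i},a/m)]_{i,a}$. For tied $\delta_0$ it follows by continuity. So $h$ is log-supermodular, and so is $wh$. Let $\mu_m$ be the probability measure on $\cT$ whose mass at $J/m$ is proportional to $w(J)h(J)$. By the FKG inequality, $\mu_m$ is associated.

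\emph{Step 3: passing to the limit.}
Let $\nu_m$ give mass $w(J)V(J/m)$ to each point $J/m$. For a polynomial $\varphi$ put $\varphi^{(m)}:=\sum_a\varphi(a/m)b_a$. This polynomial has degree at most $\deg\varphi$ and converges uniformly to $\varphi$, so it also converges in $C^{r-1}[0,1]$. Thus for polynomials $\varphi_1,\ldots,\varphi_r$, expanding the alternating form $\omega$,
\[
\begin{split}
\int D[\varphi_1,\ldots,\varphi_r]\,d\nu_m&=\sum_{J\in\cL_m}\det[\varphi_i(J_j/m)]\,w(J)\\
&=\omega(\varphi_1^{(m)},\ldots,\varphi_r^{(m)})\longrightarrow\int D[\varphi_1,\ldots,\varphi_r]\,d\nu .
\end{split}
\]
Taking the $\varphi_i$ to be monomials yields all Schur polynomials, including the constant $1$. These span the symmetric polynomials, which separate the points of $\cT$ and so are dense in $C(\cT)$ by the Stone--Weierstrass theorem. It follows that $\nu_m\to\nu$ weakly. Now $\mu_m$ and $\mu$ are the normalisations of $K_n(\delta_0,\cdot)\nu_m$ and $K_n(\delta_0,\cdot)\nu$. Hence $\mu_m\to\mu$ weakly, and $\mu$ is associated.
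\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $p^n_\delta=K_n(\delta,T_n)/K_n(\delta_0,T_n)$. By Proposition~\ref{prop:minors}(ii), this decreases with $T_n$ if $\delta\leq\delta_0$ and increases with $T_n$ if $\delta\geq\delta_0$. (Monotone functions on $\cT$ extend to $\reals^r$ by clipping and sorting the argument.) In particular $M_n=p^n_W$ is of the kind described in the last sentence of the theorem. For any such process and any $\delta\leq\delta_0$, Lemma~\ref{lem:main} lets us apply Proposition~\ref{prop:step}, which gives
\[
\ex_\delta[M_n\mid U^{n-1}]\leq\ex_{\delta_0}[M_n\mid U^{n-1}]\leq M_{n-1}.\qedhere
\]
\end{proof}

Two remarks help in verifying Definition~\ref{def:dmlr}. First, suppose that $\Theta$ contains an interval $[0,\varepsilon)$ and that for $\theta\geq0$ the kernel is a convergent series
\begin{equation}\label{eq:series}
k(\theta,t)=g(\theta)\sum_{j\geq0}c_j(\theta t)^j\qquad\text{with }g>0\text{ and all }c_j>0 .
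\end{equation}
Then the closed span in (D3) contains every monomial $t^j$, by induction on $j$: divide by $g(\theta)$, subtract the terms of lower degree, divide by $c_j\theta^j$ and let $\theta\downarrow0$. So the span is dense. Moreover $k$ is totally positive of all orders on $\theta\geq 0$, by the Cauchy--Binet formula and the non-negativity of generalised Vandermonde determinants.

Second, the hypergeometric functions of two Hermitian $r\times r$ matrices are determinants \citep{Khatri70,GR89}. If all parameters exceed $r-1$, then for untied $x,y$ in the domain of convergence,
\begin{equation}\label{eq:GR}
{}_p\tilde F_q(a;b;D_x,D_y)=C\,\frac{\det\big[{}_pF_q(a-r+1;\,b-r+1;\,x_iy_j)\big]_{i,j\leq r}}{V(x)V(y)}.
\end{equation}
Here $C>0$ is a constant, and the shift applies to each entry of the parameter lists $a$ and $b$.

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
(a) Use $\theta$ as the parameter, with $\Theta=(-\infty,1)$; this preserves the order. For $\beta=2$ and $\theta$ near $0$, $F_n(\theta,t)={}_1\tilde F_0(n;D_\theta,D_t)$. By \eqref{eq:covlik}, \eqref{eq:GR} and analytic continuation in $\theta$, (D1) holds with
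\[
k_n(\theta,t)\propto(1-\theta)^{n_1}(1-\theta t)^{-\kappa},\qquad\kappa:=n-r+1 .
\]
This is smooth in $t$ and of the form \eqref{eq:series} for $\theta\geq0$, so (D3) holds. For (D2) on all of $\Theta$, take scalar $t<1$ and write $1-\theta t=(1-\theta)(1-t)(\sigma+\tau)$, where $\sigma=1/(1-\theta)$ increases with $\theta$ and $\tau=t/(1-t)$ increases with $t$. The kernel
\[
(\sigma+\tau)^{-\kappa}=\frac1{\Gamma(\kappa)}\int_0^\infty s^{\kappa-1}e^{-s\sigma}e^{-s\tau}\,ds
\]
is totally positive of all orders by the integral Cauchy--Binet formula, since $\det[e^{-s_i\sigma_j}]$ and $\det[e^{-s_i\tau_j}]$ have the same sign. The case $t=1$ follows by continuity. Now apply Theorem~\ref{thm:main}.

(b) Dividing the observations from population 1 by $\sqrt c$ changes neither the filtration nor the likelihood ratios, so let $c=1$. Then $p^n_\delta=F_n(\theta,T_n)\prod_i(1-\theta_i)^{n_1/2}$, and $n_1$ is determined by $U^{n-1}$. Put $Z=H^*D_\theta H$. If $\delta\geq\delta_0$, then $Z\succeq0$, and $\det(I-ZD_t)=\det(I-Z^{1/2}D_tZ^{1/2})$ is positive and decreasing in $t$. If $\delta\leq\delta_0$, then $Z\preceq0$, and $\det(I-ZD_t)=\det(I+(-Z)^{1/2}D_t(-Z)^{1/2})$ is increasing in $t$. So $p^n_W$ increases with $T_n$, and $p^n_\delta$ decreases with $T_n$ for $\delta\leq\delta_0$. By Proposition~\ref{prop:step}, it remains to prove conditional association under $P_{\delta_0}$ for $n>r$. We use a change of variables familiar from rank-one perturbations of random matrices; see \citet{FR05}.

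Fix the past, put $x=T_{n-1}$, and choose $B$ with $BS_{n-1}B^*=I$ and $BA_{n-1}B^*=D_x$. By \eqref{eq:covlik} at $\theta=0$, the vector $z:=BU_n$ has conditional density proportional to $(1+\|z\|^2)^{-n/2}$. If $a_n=2$, the entries of $T_n$ are the roots $t$ of $\det(D_x-t(I+zz^*))$. If $a_n=1$, the same is true with $1-x$ and $1-T_n$ in place of $x$ and $T_n$. As reflection preserves association, we may assume $a_n=2$.

Let $\xi_1>\dots>\xi_k$ be the distinct non-zero entries of $x$, with multiplicities $m_1,\ldots,m_k$. Put $w_j=\sum_{i:x_i=\xi_j}z_i^2$ and $w_0=\sum_{i:x_i=0}z_i^2$, and set $v_j=w_j/(1+w_0)$. Since $1+\|z\|^2=(1+w_0)(1+\sum_jv_j)$, the vector $v\in(0,\infty)^k$ has density proportional to
\[
\Big(1+\sum_jv_j\Big)^{-n/2}\prod_jv_j^{m_j/2-1}.
\]
With $\eta_j=1/\xi_j$, the matrix determinant lemma gives
\[
\det(D_x-t(I+zz^*))=(1+w_0)\,R(1/t)\prod_{i=1}^r(x_i-t),\quad R(s):=1-\sum_{j=1}^k\frac{v_j\eta_j}{s-\eta_j}.
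\]
The function $R$ has exactly one zero $s_j$ in each interval $(\eta_j,\eta_{j+1})$, where $\eta_{k+1}=\infty$. Thus $T_n$ is the sorted list of $1/s_1,\ldots,1/s_k$ and $r-k$ constants. It is a decreasing function of $(s_1,\ldots,s_k)$, and is constant if $k=0$.

For $k\geq1$ we have $R(s)=\prod_i(s-s_i)/\prod_j(s-\eta_j)$. Taking residues, and evaluating at $s=0$,
\[
v_j=-\frac{\prod_i(\eta_j-s_i)}{\eta_j\prod_{l\neq j}(\eta_j-\eta_l)},\qquad 1+\sum_jv_j=\prod_i\frac{s_i}{\eta_i}.
\]
The first formula is a bijection from the box $\prod_j(\eta_j,\eta_{j+1})$ onto $(0,\infty)^k$. It has $\partial v_j/\partial s_i=v_j/(s_i-\eta_j)$, so by Cauchy's determinant formula its Jacobian is a constant multiple of $\prod_{i<j}(s_j-s_i)$. The zeros therefore have a density on the box proportional to
\[
\prod_{i<j}(s_j-s_i)\ \prod_{i}\Big(s_i^{-n/2}\prod_j|s_i-\eta_j|^{m_j/2-1}\Big).
\]
This is log-supermodular, because $\partial_i\partial_j\ln(s_j-s_i)>0$ and the other factors each involve one coordinate. By the FKG inequality the zeros are associated, and hence so is $T_n$.

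Part (c) is proved in \ref{app:fail}.
\end{proof}

\section{Further Discussion and Future Work}
\paragraph{Growth-Rate Optimality}
As \citet{GK25} point out for $r=1$, validity on the larger null brings optimality with it. Suppose we are in the setting of Theorem~\ref{thm:main} or Theorem~\ref{thm:cov}(b), and let $\tau$ be a stopping time that is almost surely finite throughout the model. Then $p^\tau_W$ is an e-variable for $\nulloneside$. Any other e-variable $E$ based on $U^\tau$ satisfies $\ex_W[E/p^\tau_W]\leq\ex_{\delta_0}[E]\leq1$, where $\ex_W$ refers to the mixture $\int P_\delta\,dW(\delta)$. Hence $\ex_W[\ln(E/p^\tau_W)]\leq0$. So $p^\tau_W$ is log-optimal among functions of $U^\tau$, and enlarging the null costs no growth.

\paragraph{Confidence Bounds for the Largest Root}
In Example~\ref{ex:cov}, choose for each $c>0$ a prior on $\{\delta\geq(c,\ldots,c)\}$, and let $M^c_n$ be the resulting likelihood ratio against $(c,\ldots,c)$. The true $\delta$ lies in the one-sided null with $c=\delta_r$. By Theorem~\ref{thm:cov}(a,b) and Ville's inequality, with probability at least $1-\alpha$,
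\[
\max_{v\neq0}\frac{v^*\Sigma_1v}{v^*\Sigma_2v}=\delta_r\geq\inf\{c:M^c_n<1/\alpha\}\qquad\text{for all }n .
\]
No minimisation over the other $r-1$ roots is needed.

\paragraph{Future Work}
We have not settled real MANOVA or real canonical correlations with more than one root, even at an isotropic boundary. Formula \eqref{eq:GR} is not available there, and one step does not have the rank-one form used for Theorem~\ref{thm:cov}(b). Also, Theorem~\ref{thm:cov}(c) excludes only the supermartingale property. We do not know whether the likelihood ratio is nevertheless an e-process in that case.

\appendix

\section{Proofs for Completeness}\label{app:complete}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Truncate $p^n_\delta$ and $M$ at a common level, apply association, and let the level tend to infinity. Monotone convergence gives
\[
\ex_{\delta_0}[p^n_\delta M\mid U^{n-1}]\leq\ex_{\delta_0}[p^n_\delta\mid U^{n-1}]\,\ex_{\delta_0}[M\mid U^{n-1}]=p^{n-1}_\delta\,\ex_{\delta_0}[M\mid U^{n-1}].
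\]
By Bayes' rule the left side is $p^{n-1}_\delta\,\ex_\delta[M\mid U^{n-1}]$, and $p^{n-1}_\delta>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minors}]
We use twice that one can move from a strictly increasing vector to a larger one through strictly increasing vectors, by raising one coordinate at a time and starting with the last.

(i) Let $i<j$, let $e_i,e_j$ be unit vectors, and suppose that $J$, $J+e_i$ and $J+e_j$ lie in $\cL_m$. Apply \eqref{eq:plucker} with $(a,b,c,d)=(J_i,J_i+1,J_j,J_j+1)$ and drop the first term on the right. This gives
\[
w(J)\,w(J+e_i+e_j)\geq w(J+e_i)\,w(J+e_j).
\]
For general $J,J'$, join $J\wedge J'$ to $J$ and to $J'$ by increasing paths of unit steps in $\cL_m$. The two paths change disjoint sets of coordinates. The joins of a point on one with a point on the other thus form a rectangular grid in $\cL_m$. Multiplying the last inequality over the cells of this grid yields $w(J\wedge J')w(J\vee J')\geq w(J)w(J')$.

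(ii) We need $K_n(\delta,t)K_n(\delta',t')\geq K_n(\delta,t')K_n(\delta',t)$ for $\delta\leq\delta'$ and $t\leq t'$. By continuity we may take all four vectors untied. By multiplying over a grid, we may assume that $\delta'$ differs from $\delta$ in one coordinate and $t'$ from $t$ in one coordinate. Form the $(r+1)\times(r+1)$ matrix $A$ of values of $k_n$ at the sorted entries of $\delta,\delta'$ and of $t,t'$. Let $A^\circ$ be its submatrix of size $r-1$ at the unchanged entries, and write $d(\delta,t)=\det[k_n(\delta_i,t_j)]$. The Desnanot--Jacobi identity reads
\[
d(\delta,t)\,d(\delta',t')-d(\delta,t')\,d(\delta',t)=\det A\,\det A^\circ,
\]
where an empty determinant is $1$. The right side is non-negative by (D2). Divide by $V(\delta)V(\delta')V(t)V(t')$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:covlik}]
The formula is classical when both samples have size at least $r$ \citep{James64}. The following derivation also covers small samples and adaptive allocation. By invariance take $\Sigma_2=I$ and $\Sigma_1=D_\delta$, so that $\Sigma_1^{-1}=I-D_\theta$. The change of variables from $Y^n$ to $(G,U_{r+1},\ldots,U_n)$ has Jacobian $|\det G|^{\beta(n-r)}$. The allocations are functions of the $U_i$. So $f_\delta$ is a constant times $\prod_i(1-\theta_i)^{\beta n_1/2}$ times
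\[
\int|\det G|^{\beta(n-r)}\exp\Big(-\tfrac\beta2\tr(GS_nG^*)+\tfrac\beta2\tr(D_\theta GA_nG^*)\Big)\,dG .
\]
Write $t=T_n$, choose $B$ with $BS_nB^*=I$ and $BA_nB^*=D_t$, and substitute $G=XB$. The integral becomes a constant times
\[
\det(S_n)^{-\beta n/2}\,\ex\exp\big(\tfrac\beta2\tr(D_\theta XD_tX^*)\big),
\]
where $X$ has density proportional to $|\det X|^{\beta(n-r)}e^{-\beta\tr(X^*X)/2}$. Then $\Omega=X^*X$ is standard Wishart with $n$ degrees of freedom. The matrix $XD_tX^*$ has a conjugation-invariant law and the same eigenvalues as $D_t^{1/2}\Omega D_t^{1/2}$. It is therefore distributed as $HD_t^{1/2}\Omega D_t^{1/2}H^*$, with $H$ an independent Haar matrix. Finally use $\ex\exp(\frac\beta2\tr(C\Omega))=\det(I-C)^{-\beta n/2}$ with $C=D_t^{1/2}H^*D_\theta HD_t^{1/2}\prec I$.
\end{proof}

\section{Further Examples}\label{app:examples}
In each example $U^n$ is a maximal invariant of the first $n$ observations. In the first two, $T_n$ is the maximal invariant of the usual Gaussian sufficient statistic. It is sufficient for $U^n$ by Stein's theorem \citep{HWG65}, so the likelihood ratios of $U^n$ and $T_n$ agree. We take the latter from \citet[Section 8]{James64}.

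\subsection{Complex MANOVA}
In round $i$ we observe $Y_i\in\complex^{g\times d}$ with mean $M$. All rows are independent circular Gaussian vectors with a common unknown covariance $\Sigma$. The group acts by $Y_i\mapsto HY_iB$, with $H$ unitary and $B$ invertible. Let $r=\min(g,d)$ and $s=\max(g,d)$. The parameter $\delta$ consists of the $r$ largest eigenvalues of $M\Sigma^{-1}M^*$, and $T_n$ consists of the $r$ largest eigenvalues of $n\bar Y_n(\sum_{i\leq n}Y_i^*Y_i)^{-1}\bar Y_n^*$, where $\bar Y_n$ is the average. We start at the first $n$ with $(n-1)g\geq d$. The likelihood ratio against $\delta=0$ is
\[
K_n(\delta,t)=e^{-n\sum_i\delta_i}\,{}_1\tilde F_1(ng;s;nD_\delta,D_t).
\]
By \eqref{eq:GR}, (D1) holds on $\Theta=[0,\infty)$ with
\[
k_n(\theta,t)\propto e^{-n\theta}\,{}_1F_1(ng-r+1;s-r+1;n\theta t).
\]
This has the form \eqref{eq:series}, so (D2) and (D3) hold as well. Theorem~\ref{thm:main} makes $(p^n_W)_n$ a test supermartingale for $\nulloneside$, for every boundary $\delta_0$ and every prior on $\{\delta\geq\delta_0\}$.

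\subsection{Complex Canonical Correlations}
Let $(X_i,Y_i)\in\complex^r\times\complex^s$, with $r\leq s$, be i.i.d.\ centred circular Gaussian pairs. The group consists of separate invertible linear maps of the two components. Let $\delta$ and $T_n$ be the squared population and sample canonical correlations, and start at $n=r+s$. The likelihood ratio against independence is
\[
K_n(\delta,t)={}_2\tilde F_1(n,n;s;D_\delta,D_t)\prod_i(1-\delta_i)^n .
\]
So (D1) holds on $\Theta=[0,1)$ with
\[
k_n(\theta,t)\propto(1-\theta)^n\,{}_2F_1(n-r+1,n-r+1;s-r+1;\theta t).
\]
This again has the form \eqref{eq:series}, and Theorem~\ref{thm:main} applies at every boundary.

\subsection{Hotelling's Test}
Let $Y_1,Y_2,\ldots$ be i.i.d.\ $N(\mu,\Sigma)$ in $\reals^r$. Under the full linear group, the parameter $\mu^*\Sigma^{-1}\mu$ and the sufficient statistic $T^2$ are both scalar \citep{HWG65}. The noncentral $F$ family has the MLR property, so the theorem of \citet{GK25} applies as it stands.

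The multivariate statistic arises under the group of lower triangular matrices with positive diagonal, which \citet[Section 4.1]{PLHG24} use because it is amenable. The parameter is then $\delta=\Lambda^{-1}\mu\in\reals^r$, where $\Sigma=\Lambda\Lambda^*$ is the Cholesky factorisation.

\begin{proposition}
For the triangular group, every $\delta_0\in\reals^r$ and every prior $W$ on $\{\delta\geq\delta_0\}$, the process $(p^n_W)_n$ is a test supermartingale for $\nulloneside$.
\end{proposition}

\begin{proof}
We refine the filtration so that each step becomes a regression t-test of the kind treated by Gr\"unwald and Koolen. Reveal the coordinates $Y_{11},\ldots,Y_{1r},Y_{21},\ldots$ one at a time. At a given moment, let $y_j\in\reals^{\ell_j}$ collect the $j$th coordinates seen so far, so that $\ell_1\geq\dots\geq\ell_r$. The group still acts on these incomplete data. It replaces $y_j$ by a positive multiple of itself plus a linear combination of $y_1,\ldots,y_{j-1}$ truncated to length $\ell_j$. The invariant $\sigma$-fields therefore form a filtration, which agrees with the original one after each complete observation.

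For $\ell_j\geq j$, let $Q_j$ project onto the orthogonal complement of those truncated vectors, and put $q_j=Q_jy_j/\|Q_jy_j\|$. Up to null sets these $q_j$ form a maximal invariant, and $Q_j$ is a function of $q_1,\ldots,q_{j-1}$. By invariance take $\Lambda=I$, so that the $y_j$ are independent $N(\delta_j\mathbf 1,I)$. Given $q_1,\ldots,q_{j-1}$, the density of $q_j$ on the unit sphere of the range of $Q_j$ is then a constant times
\[
e^{-\delta_j^2\|Q_j\mathbf 1\|^2/2}\int_0^\infty s^{\ell_j-j}\,e^{-s^2/2+s\delta_j\langle\mathbf 1,q_j\rangle}\,ds .
\]
The likelihood is the product of these factors.

When $Y_{nj}$ is revealed, only the $j$th factor changes, and the new $Q_j$ is known beforehand. Given $Q_j$, this factor has the MLR property in $\delta_j$ and the scalar $T=\langle\mathbf 1,q_j\rangle$. Indeed, for $n>j$, $T$ is a strictly increasing function of a noncentral t-statistic with $n-j$ degrees of freedom and noncentrality $\delta_j\|Q_j\mathbf 1\|$, and that family has the MLR property \citep{Kruskal54}. For $n=j$, $T$ takes two values, and the probability of the larger increases with $\delta_j$. For $n<j$ nothing changes. So Proposition~\ref{prop:step} applies at every step, and the likelihood ratio is a supermartingale in the refined filtration under each $\delta\leq\delta_0$. Restricting to complete observations finishes the proof.
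\end{proof}

\section{No Free Choice of Boundary}\label{app:fail}
Here we prove Theorem~\ref{thm:cov}(c). The supermartingale property would force a certain ratio of four likelihoods to stay above its limit as $n\to\infty$. We compute that limit and then find data at which the ratio is smaller.

We work in the coordinates $\theta$, and let $\theta^0$ correspond to $\delta_0$. Call the $m$ indices at which $\theta^0$ is maximal \emph{top}, and the $m'$ indices at which it is minimal \emph{bottom}. These sets are disjoint, and $g:=\theta^0_r-\theta^0_1>0$. Take any $a\in(0,1-\theta^0_r)$ and $b>0$. Starting from $\theta^0$, obtain $\theta^+$ by adding $a$ to the top coordinates, $\theta^-$ by subtracting $b$ from the bottom coordinates, and $\theta'$ by doing both. Let $\delta^+,\delta^-,\delta'$ be the corresponding parameters, so that $\delta^-\leq\delta_0\leq\delta^+$. The set $E=\{(i,j):\theta_i<\theta_j\}$ is the same for all four vectors. For a positive function $\phi$ of $\theta$, put
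\[
\cross[\phi]:=\frac{\phi(\theta^-)\,\phi(\theta^+)}{\phi(\theta^0)\,\phi(\theta')} .
\]
This is multiplicative in $\phi$. It equals $1$ if $\phi$ involves no top coordinate, or if it involves no bottom coordinate. Let $\rho_n(t):=\cross[F_n(\cdot,t)]$. By \eqref{eq:covlik},
\[
\rho_n(T_n)=p^n_{\delta^+}\,\frac{f_{\delta^-}(U^n)}{f_{\delta'}(U^n)} .
\]
Assume, for a contradiction, that $(p^n_{\delta^+})_n$ is a $P_{\delta^-}$-supermartingale. By a change of measure, $(\rho_n(T_n))_{n\geq r}$ is then a $P_{\delta'}$-supermartingale.

\paragraph{The Limit}
Under $P_{\delta'}$, the law of large numbers gives $T_n\to\bar t$ almost surely, where $\bar t_i=\gamma\delta'_i/(\gamma\delta'_i+1-\gamma)$. Let $t\in\cT$ range over a compact neighbourhood of $\bar t$ on which $t_1>0$ and $t_i<t_j$ for all $(i,j)\in E$. Let $\theta$ be one of our four vectors. We apply Laplace's method, as is customary for such integrals \citep{Muirhead78}. The quantity $F_n(\theta,t)$ is the average of $\det(I-ZD_t)^{-n/2}$ over the compact manifold of symmetric matrices $Z$ with spectrum $\theta$.

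The determinant has its unique minimum at $Z=D_\theta$. To see this, differentiate $\ln\det(D_t^{-1}-Z)$ along conjugations. At a critical point $Z$ commutes with $(D_t^{-1}-Z)^{-1}$, and hence with $D_t$. The determinant is then $\prod_i(1-\theta_{\sigma(i)}t_i)$ for a permutation $\sigma$. Since
\[
(1-\theta_it_j)(1-\theta_jt_i)-(1-\theta_it_i)(1-\theta_jt_j)=(\theta_j-\theta_i)(t_j-t_i),
\]
a minimiser cannot pair any two entries of $\theta$ with entries of $t$ in strictly opposite order. As $t_i<t_j$ on $E$, this forces $Z=D_\theta$.

Near the minimum write $Z=e^XD_\theta e^{-X}$, with $X$ antisymmetric and with free entries $X_{ij}$, $(i,j)\in E$. In these coordinates the invariant measure is the same for all four $\theta$, and
\[
\ln\det(I-ZD_t)=\sum_i\ln(1-\theta_it_i)+\sum_{(i,j)\in E}h_{ij}X_{ij}^2+O(\|X\|^3),
\]
where
\[
h_{ij}=\frac{(\theta_j-\theta_i)(t_j-t_i)}{(1-\theta_it_i)(1-\theta_jt_j)}>0 .
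\]
The coefficient $h_{ij}$ is found by rotating in the $(i,j)$ plane. Mixed terms vanish by invariance under conjugation with diagonal sign matrices. Hence, uniformly in $t$ and with $C>0$ depending only on $E$,
\[
F_n(\theta,t)=(C+o(1))\,n^{-|E|/2}\prod_i(1-\theta_it_i)^{-n/2}\prod_{(i,j)\in E}h_{ij}^{-1/2}.
\]
Only the factors $(\theta_j-\theta_i)^{-1/2}$ with $i$ bottom and $j$ top contribute to $\cross$. So, $P_{\delta'}$-almost surely,
\[
\rho_n(T_n)\longrightarrow\rho_\infty:=\left(\frac{g(g+a+b)}{(g+a)(g+b)}\right)^{mm'/2}.
\]
The supermartingale property and the conditional Fatou lemma now give $\rho_n(T_n)\geq\rho_\infty$ almost surely. Once both samples have size at least $r$, their scatter matrices are independent non-singular Wishart matrices, so $T_n$ has support $\cT$. Since $\rho_n$ is continuous,
\begin{equation}\label{eq:lower}
\rho_n(t)\geq\rho_\infty\qquad\text{for all }t\in\cT\text{ and all large }n .
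\end{equation}

\paragraph{A Point Below the Limit}
Fix $z>0$, and let $t^{(n)}$ have its last $m$ entries equal to $2z/n$ and the others zero. With $\Pi$ the projection onto the last $m$ coordinates,
\[
F_n(\theta,t^{(n)})\longrightarrow\Phi_z(\theta):=\int\exp\big(z\tr(D_\theta H\Pi H^*)\big)\,dH\qquad(n\to\infty).
\]
So \eqref{eq:lower} implies $\cross[\Phi_z]\geq\rho_\infty$ for every $z>0$.

Let $B$ be the upper right $(r-m)\times m$ block of $H$, with rows $B_i$. For each of our four vectors the last $m$ coordinates are equal, so
\[
\tr(D_\theta H\Pi H^*)=m\theta_r-\sum_{i\leq r-m}(\theta_r-\theta_i)\|B_i\|^2 .
\]
For $k+m\leq r$, a $k\times m$ block of a Haar orthogonal $r\times r$ matrix has density proportional to $\det(I-B^*B)^{(r-k-m-1)/2}$ on $\{B^*B\prec I\}$ \citep[Chapter 7]{Eaton89}. Here $k=r-m$, so near zero the density is proportional to
\[
\det(I-B^*B)^{-1/2}=1+\tfrac12\sum_i\|B_i\|^2+O(\|B\|^4).
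\]
Outside a fixed neighbourhood of zero the contribution is exponentially small in $z$. Computing Gaussian moments, we find as $z\to\infty$ that
\[
\begin{split}
\Phi_z(\theta)={}&C_z\,e^{zm\theta_r}\prod_{i\leq r-m}(\theta_r-\theta_i)^{-m/2}\\
&\times\Big(1+\frac m{4z}\sum_{i\leq r-m}\frac1{\theta_r-\theta_i}+O(z^{-2})\Big),
\end{split}
\]
with $C_z$ independent of $\theta$. Therefore
\[
\frac{\cross[\Phi_z]}{\rho_\infty}=1-\frac{mm'}{4z}\Big(\frac1g+\frac1{g+a+b}-\frac1{g+a}-\frac1{g+b}\Big)+O(z^{-2}).
\]
The bracket is positive by strict convexity of $x\mapsto1/x$. So $\cross[\Phi_z]<\rho_\infty$ for large $z$, a contradiction. As $a$ and $b$ may be arbitrarily small, Theorem~\ref{thm:cov}(c) follows. \qed

\end{document}
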